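# Online Expert Selection in Partially Observed MDPs with Regret Logarithmic in the Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controller that competes with the best of $N$ expert policies in an unknown, partially observed Markov decision process (MDP), along one trajectory with no resets. Treating the experts as bandit arms gives regret of order $\sqrt{NT}$ after $T$ steps. We show that regret $T^{1/2+o(1)}\sqrt{\log N}$ is achievable whenever the hidden state space is finite and the experts induce uniformly ergodic chains. The observation kernel is arbitrary and unknown, and no expert needs to be optimal. We first show how to evaluate an expert that is never played from long runs of other experts. We then build an elimination algorithm on this estimate, and prove both the worst-case bound and a gap-dependent bound that is logarithmic in $N$ and $T$. Lastly, a two-state example shows that the worst-case bound is optimal up to the factor $T^{o(1)}$.

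## 1 Introduction

A learned controller is reliable mainly in the conditions for which it was trained. Mazumdar, Dong, Rubies Royo, Tomlin and Sastry [1] proposed to train one *expert* for each operating condition and to choose among them online with a multi-armed bandit algorithm. Robustness then calls for a large library of experts, but their regret bound is a sum over that library. Their follow-up study [2] names the balance between the diversity and the size of the library as an important issue for future work.

This raises two questions. Can the controller learn the value of an expert without following it? If so, can it do this while earning nearly the best reward?

Without dynamics, the answer to both is yes. The EXP4 algorithm [3] draws a fresh expert at every step and credits all experts that agreed with the action taken. With dynamics, this randomization is itself costly. Suppose the state is the previous binary action, flipped with probability $1/4$, and the reward is $1$ when the action equals the state. Both constant experts earn $3/4$ per step, while drawing one of them afresh at each step earns $1/2$.

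The controller must therefore follow each expert for a long time. But then the hidden state is correlated with the expert being followed, and importance weighting across experts is biased.

We show that this bias can be cancelled to arbitrarily high order. The resulting controller has expected regret at most

$$
\exp\big(C(\log T)^{2/3}\big)\sqrt{T\log N},
$$

where $C$ depends only on the numbers of hidden states and actions and on the ergodicity constants. If the best expert leads by $\Delta$, the regret is also at most $\Delta^{-1-o(1)}\log(NT)$ as $\Delta\to0$. Thus the contextual bandit rates survive hidden, controlled dynamics, up to subpolynomial factors. The hidden model does not have to be identifiable.

The result is statistical. Our constants are very large and the algorithm is not computationally efficient. We do not know whether the subpolynomial factor is necessary.

### 1.1 Notation

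Distributions on states are row vectors, and $\mathbf 1$ is the all-ones column. For vectors and matrices, $\|\cdot\|$ is the largest modulus of an entry. We write $\mathbb I\{\cdot\}$ for an indicator.

A *constant* depends only on the parameters $S,A,\tau,\kappa$ of Section 3.2. The letter $C$ denotes a constant that may change from line to line, and "$n$ large" means that $n$ exceeds a constant.

## 2 Background

Azar, Lazaric and Brunskill [4] obtain regret $\tilde O(\sqrt{NT})$ against $N$ given policies. Hira et al. [5] give logarithmic and square-root bounds for Markovian arms with unobserved states. Like [1], these methods learn about an arm only by playing it.

In contextual bandits, regret of order $\sqrt{AT\log N}$ is achieved by EXP4 [3] and, up to logarithms, by policy elimination [6]. Our outer loop follows the latter.

The closest work with dynamics is that of Dann et al. [7]. In episodic MDPs of rank $d$, they use the Cayley–Hamilton theorem to extrapolate a policy's rewards from the first $3d$ steps. Their sample complexity is logarithmic in $N$ and exponential in $d$, and they show that exponential dependence is necessary. We borrow their use of Cayley–Hamilton. However, their method relies on resets, and it explores with uniformly random actions, so the usual conversion to regret gives $T^{2/3}$.

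Hu and Wager [8] evaluate policies in mixing, partially observed MDPs from a randomized logging policy, at a rate whose exponent worsens with the mixing time. Azizzadenesheli et al. [9] obtain $\tilde O(\sqrt T)$ regret against memoryless policies. They need finitely many observations, full-rank kernels, and policies that give every action positive probability. To our knowledge, no earlier result in the setting of [1] combines nearly square-root regret with logarithmic dependence on $N$.

Several tools come from elsewhere. Lemma 2 adapts the proof of the Johnson bound in coding theory. Lemma 3 is the multicalibration argument of [10]. The final estimate is a minimum-distance estimate in the style of Yatracos [11], and the reweighting of experts is a standard boosting argument. The main new step is Proposition 4, which removes the dependence on the hidden starting state.

## 3 Problem Formulation and Analysis

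We first state the problem and the assumptions. We then construct a procedure that evaluates most experts at once, and use it to bound the regret of an elimination algorithm.

### 3.1 Problem Statement

There is a set $\mathcal E$ of $N\ge2$ experts, a set of $A$ actions, and a known horizon $T\ge2$. At each time $t=0,\dots,T-1$, the environment emits an observation $y_t$, and the controller sees the advice $e(y_t)$ of every expert. It then takes an action $a_t$ and receives a reward $r_t\in[0,1]$. The environment is never reset.

Our controller will always choose an expert $e_t$ before looking at $y_t$, and play $a_t=e_t(y_t)$.

### 3.2 Environment and Expert Assumptions

#### 3.2.1 Assumptions on the environment

The environment has $S$ hidden states. Given the past, $y_t$ has law $O(s_t,\cdot)$. The pair $(r_t,s_{t+1})$ is then drawn from a kernel that depends on $(s_t,y_t,a_t)$. We write $P(s,y,a,s')$ for the transition probability and $r(s,y,a)$ for the mean reward. All kernels are unknown, and the observation space is arbitrary.

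The model of [1] is the case in which transitions and rewards do not depend on $y_t$. Stochastic contextual bandits are the case $S=1$.

#### 3.2.2 Assumptions on the experts

An expert is a map from observations to actions. Randomized experts are included by putting their fresh randomness into $y_t$.

Our controller uses only the vector of advice, so we may take $y_t$ to be that vector, averaging the kernels accordingly. The controller also replaces each reward by a Bernoulli variable with that mean. We therefore assume finitely many observations and binary rewards.

Expert $e$ induces a transition matrix $P_e$ and a mean reward vector $r_e$ on the hidden states. We assume that

$$
P_e^{\tau}(s,s')\ge\kappa>0\qquad\text{for all } e,s,s'. \tag{1}
$$

This quantifies the assumption of [1]: a finite family of chains satisfies (1) for some $\tau,\kappa$ exactly when each chain is irreducible and aperiodic. Nothing is assumed about other policies. For now the controller knows $S,\tau,\kappa$; Corollary 1 removes this knowledge.

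Let $\mathcal K$ be the compact set of $S\times S$ stochastic matrices whose $\tau$th power has all entries at least $\kappa/2$. We recall some standard facts.

**Proposition 1 (Ergodicity).**

(a) Each $P\in\mathcal K$ has a unique stationary distribution $\mu$, which is $C$-Lipschitz in $P$. After $j\tau$ steps from any state, the chain is within total variation $(1-\kappa/2)^j$ of $\mu$.

(b) There are constants $\eta,\varrho>0$ with the following property. Let $\mathcal U$ be the open $4\eta$-neighborhood of $\mathcal K$ among complex matrices. Each $X\in\mathcal U$ has a simple eigenvalue $\lambda(X)$ within $\varrho$ of $1$, and its other eigenvalues are at distance at least $2\varrho$ from $1$. The spectral projection $\Pi(X)$ for $\lambda(X)$ is analytic and bounded by $C$. Every entry of $\Pi(X)\mathbf 1$ is within $1/2$ of $1$.

*Proof.* The mixing bound is Doeblin's coupling argument. The Lipschitz bound follows from $\mu'-\mu=\mu'(P'-P)\sum_t(P^t-\mathbf 1\mu)$.

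On $\mathcal K$, the eigenvalue $1$ is simple, the others have modulus at most $(1-\kappa/2)^{1/\tau}$, and $\Pi=\mathbf 1\mu$. Part (b) follows from compactness and the formula $\Pi(X)=\frac1{2\pi i}\oint(xI-X)^{-1}dx$. ∎

Since $\Pi(X)$ has rank one, we can write

$$
\Pi(X)=\big(\Pi(X)\mathbf 1\big)\,\pi(X),\qquad \pi(X)\mathbf 1=1,
$$

where the row vector $\pi(X)$ is analytic and bounded on $\mathcal U$.

For real $X,X'\in\mathcal U$, let $q=q_{X,X'}$ be the real polynomial with $q(1)=1$ whose $2S-2$ roots are the eigenvalues of $X$ and $X'$ other than $\lambda(X),\lambda(X')$. Its coefficients are bounded by $C$. The separation of eigenvalues and the Cayley–Hamilton theorem give

$$
|q(\lambda(X))|\ge 2^{-2S},\qquad q(X)\big(I-\Pi(X)\big)=0, \tag{2}
$$

and the same holds at $X'$.

**Definition 1 (Regret).** Let $\mu_e$ be the stationary distribution of $P_e$. Set $V_e=\mu_er_e$, $V^*=\max_eV_e$ and $\Delta_e=V^*-V_e$. The regret is

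$$
\mathrm{Reg}(T)=TV^*-\sum_{t<T}r_t .
$$

Here time is counted in steps of the MDP, whereas [1] counts iterations of the bandit algorithm.

**Proposition 2 (Regret decomposition).** If each $e_t$ is chosen before $y_t$ is seen, then

$$
\mathbb E\,\mathrm{Reg}(T)\le \mathbb E\sum_{t<T}\Delta_{e_t}+C\Big(1+\mathbb E\sum_{0<t<T}\mathbb I\{e_t\ne e_{t-1}\}\Big).
$$

*Proof.* The vector $h_e=\sum_{j\ge0}(P_e^jr_e-V_e\mathbf 1)$ is bounded by $C$, and $V_e\mathbf 1-r_e=P_eh_e-h_e$. Hence $\mathbb E[V_{e_t}-r_t]=\mathbb E[h_{e_t}(s_{t+1})-h_{e_t}(s_t)]$. These differences telescope while the expert stays the same. ∎

### 3.3 Evaluating Experts That Are Never Played

Our basic procedure is a *trial* of size $n\ge2$. It follows $n$ random experts for roughly $n$ steps each, and estimates the values of most experts to accuracy roughly $1/n$. Table 1 lists its parameters. The constant $d$ comes from Lemma 4.

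| Parameter | Interpretation |
|---|---|
| $k=\lceil(\log n)^{1/3}\rceil$ | Order to which the bias is cancelled |
| $\delta=1/\lceil n^{4/k}\rceil$ | Accuracy of a coarse description of the model |
| $H=16Sk^2$ | Number of blocks of $d$ observations |
| $L=dH+2Sk$ | Length of a window |
| $\ell_0=\tau\lceil(6/\kappa)\log n\rceil$ | Length of a mixing gap |
| $\ell=L(\ell_0+L)$ | Length of a record |
| $\Lambda=2+\tau\lceil4/\kappa\rceil$ | Bound on observation densities |
| $m_0=n^2\ell,\quad m=\Lambda m_0$ | Total length of the records, and of the trial |

*Table 1: Parameters of a trial.*

We note that $\delta^k\le n^{-4}$, and that $C^L$, $\delta^{-C}$ and $\ell$ are all $\exp(O((\log n)^{2/3}))$. For $n$ large, $\delta\le\eta$ and $m\le n^3$. We set

$$
G(n)=\exp\big(C_0(\log n)^{2/3}\big)
$$

for a sufficiently large constant $C_0$.

> **Algorithm 1: Trial$(\rho,n)$**
>
> 1. Draw experts $g_1,\dots,g_n$ independently from the distribution $\rho$.
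> 2. Follow each $g_i$ in turn for $n$ *records*. A record consists of $L$ *windows* of $L$ steps, each preceded by a gap of $\ell_0$ steps.
> 3. Keep following $g_n$ until $m$ steps have elapsed in total.
> 4. Give the $m$ observations independent uniform tags and sort them by tag. This list is the *pool* $Y$.
> 5. For each expert that is *covered* in the sense of (3), return the estimate of Section 3.3.5.

Repeated observations count as different elements of $Y$. Let $\nu$ be the uniform distribution on $Y$. We write $\mathbb E_\nu$ for the average over independent points drawn from $\nu$.

**Proposition 3 (Guarantee for one trial).** The following hold for every $\rho$, every $n\ge2$ and every initial state.

(a) The expected $\rho$-mass of the experts that are not covered is at most $1/10$.

(b) For each fixed $e$, the probability that $e$ is covered and its estimate differs from $V_e$ by more than $G(n)/n$ is at most $1/100$.

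The rest of Section 3.3 proves this proposition.

#### 3.3.1 Coverage

Fix an expert $e$. For $u\in Y^L$, let $J(u)$ be the number of indices $i$ such that $g_i$ agrees with $e$ on every coordinate of $u$. Set $K_i(u)=1/J(u)$ for these indices, and $K_i(u)=0$ for the others. Each $K_i$ is symmetric in its coordinates. We call $e$ *covered* if

$$
\mathbb E_\nu\frac1{1+J(u)}\le\frac{10(SA)^L}{n}. \tag{3}
$$

In that case,

$$
\sum_iK_i=\mathbb I\{J\ge1\},\qquad \mathbb E_\nu\mathbb I\{J=0\}\le\frac{C^L}n,\qquad \sum_i\mathbb E_\nu K_i^2\le\frac{C^L}n. \tag{4}
$$

*Proof of Proposition 3(a).* Draw $e\sim\rho$ independently of the trial. Fix $L$ times in the trial, of which $j$ are distinct, and let $\bar O=\frac1S\sum_sO(s,\cdot)$. Whatever experts were drawn, the joint law of the observations at these times is at most $S^j\bar O^{\otimes j}$.

For fixed observations, the exchangeable experts $e,g_1,\dots,g_n$ fall into at most $A^j$ classes according to their advice. The class of $e$ has size $1+J$. The reciprocal class sizes of all $n+1$ experts sum to the number of classes. Hence $1/(1+J)$ has mean at most $A^j/(n+1)$.

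The left side of (3) therefore has mean at most $(SA)^L/n$. Markov's inequality finishes the proof. ∎

From now on, $e$ is covered and $n$ is large.

#### 3.3.2 What the records measure

Let $\mathcal M$ be the set of environments with $S$ states, observation space $Y$ and binary rewards, such that

$$
O(s,y)\le\Lambda/m\ \text{ for all } s,y,\qquad P_g\in\mathcal K\ \text{ for } g\in\{e,g_1,\dots,g_n\}.
$$

For $M\in\mathcal M$, define

$$
B(y,a)_{ss'}=m\,O(s,y)P(s,y,a,s'),\qquad B(y)=B(y,e(y)),\qquad \theta(y)_s=m\,O(s,y)\,r(s,y,e(y)).
$$

All entries lie in $[0,\Lambda]$, and $P_e=\mathbb E_\nu B(y)$ and $r_e=\mathbb E_\nu\theta(y)$.

A *statistic* is a tuple $\Phi=(\Phi_1,\dots,\Phi_n)$ of functions of the observations and rewards in the windows of a record. Its empirical value is

$$
\hat\Phi=\frac1n\sum_{i=1}^n\ \sum_{\text{records } Z \text{ of } g_i}\Phi_i(Z).
$$

Its mean in $M$ is $\Phi(M)=\sum_i\mathbb E\,\Phi_i$, where the $i$th expectation uses $L$ independent windows of $g_i$ in $M$, each started from $\mu_{g_i}$.

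We say that $\Phi$ has *weight* $W$ if, for each $i$,

$$
|\Phi_i|\le W\qquad\text{and}\qquad \mathbb E\,\Phi_i^2\le W^2\Lambda^L\,\mathbb E_\nu K_i^2. \tag{5}
$$

The second bound must hold under every law in which each observation, given the past, has law at most $\Lambda\nu$.

A *chain* is an expression of the form

$$
\mu B(u_{j_1})\cdots B(u_{j_p})\mathbf 1\qquad\text{or}\qquad \mu B(u_{j_1})\cdots B(u_{j_{p-1}})\theta(u_{j_p}).
$$

A *word* $Q(\mu,u)$ is a product of chains in which no coordinate of $u\in Y^L$ is used twice.

**Lemma 1.** Let $a_{i,Q}:Y^L\to\mathbb R$ satisfy $\sum_Q\sup|a_{i,Q}|\le W$ for each $i$. There is a statistic of weight $W$ such that, for every $M\in\mathcal M$,

$$
\Phi(M)=\sum_i\mathbb E_\nu\Big[K_i(u)\sum_Qa_{i,Q}(u)\,Q(\mu_{g_i},u)\Big].
$$

*Proof.* Consider one word, and assign a separate window to each nonempty chain. In $K_i(u)a_{i,Q}(u)$, replace the coordinates of each chain by the first observations of its window, in order. Average the unused coordinates over $\nu$. For each chain ending in $\theta$, multiply by the reward at its last step.

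The kernel $K_i$ vanishes unless $g_i$ takes the actions of $e$ on all these observations. So this function has the required mean.

At most $L$ observations were substituted, and their joint law is at most $\Lambda^L$ times the uniform law. Jensen's inequality gives (5) with $\sup|a_{i,Q}|$ in place of $W$. Sum over words and apply Minkowski's inequality. ∎

#### 3.3.3 A coarse description of a pair of models

The class $\mathcal M$ has more parameters than we have observations, so we cannot estimate the model. We instead describe it coarsely, in such a way that a product of $k$ description errors is negligible.

**Lemma 2.** For each $K:Y^k\to[-1,1]$, there is a set of at most $k(m+1)\delta^{-k}$ functions $\varphi:Y\to\{\pm1\}$ with the following property. If $f_1,\dots,f_k:Y\to[-1,1]$ satisfy $|\mathbb E_\nu f_j\varphi|\le\delta$ for all $j$ and $\varphi$, then

$$
\Big|\mathbb E_\nu\Big[K(y_1,\dots,y_k)\prod_jf_j(y_j)\Big]\Big|\le\sqrt{2\delta^k}\le\frac2{n^2}.
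$$

*Proof.* Call a tuple $(f_j)$ *heavy* if the left side exceeds $\sqrt{2\delta^k}$. Consider a family of $p$ heavy tuples in which any two members satisfy $|\mathbb E_\nu f_jf_j'|\le\delta$ for every $j$. Sum their tensor products with suitable signs, and apply Cauchy–Schwarz against $K$. This gives $2p^2\delta^k\le p+p^2\delta^k$, so $p\le\delta^{-k}$.

Take a maximal such family. Every heavy tuple outside it has a coordinate whose correlation with a coordinate of some member exceeds $\delta$ in modulus. The same holds for the members themselves, since $\prod_j\mathbb E_\nu f_j^2>2\delta^k$.

Finally, each coordinate $f'$ of a member is the average of $\operatorname{sign}(f'-x)$ over $x\in[-1,1]$. It is thus a convex combination of at most $m+1$ sign functions. These sign functions form the required set. ∎

Apply Lemma 2 to every function obtained from some $K_i$ by fixing all but $k$ coordinates. Let $\mathcal D$ consist of all the resulting sign functions, the constant $1$, and the indicators $\mathbb I\{g(y)=a\}$ for $g\in\{e,g_1,\dots,g_n\}$. Then $\log|\mathcal D|\le CL\log n$.

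For a pair $(M,M')\in\mathcal M^2$, let $b(y)\in[0,\Lambda]^D$ list the entries of $B(y)$ and of all $B(y,a)$, in both models. Here $D=2S^2(A+1)$. Let $\Gamma=\{0,\delta,\dots,\Lambda\}^D$. A map $\hat b:Y\to\Gamma$ is a *sketch* of the pair if

$$
\big|\mathbb E_\nu\big[(b_\alpha-\hat b_\alpha)\,\psi(\hat b)\,\varphi\big]\big|\le\delta
\quad\text{for all } \alpha\le D,\ \psi:\Gamma\to[-1,1],\ \varphi\in\mathcal D. \tag{6}
$$

**Lemma 3.** There is a list of maps, of log-cardinality at most $\delta^{-C}L\log n$, that contains a sketch of every pair.

*Proof.* Start from $\hat b=0$. If (6) fails, then by linearity the expectation exceeds $\delta$ for some $\alpha,\varphi$ and some sign-valued $\psi$. Add $\delta\psi(\hat b)\varphi$ to $\hat b_\alpha$, and clip the result to $[0,\Lambda]$.

The new map still takes values in $\Gamma$, and $\sum_\alpha\mathbb E_\nu(b_\alpha-\hat b_\alpha)^2$ drops by at least $2\delta^2-\delta^2$. The process therefore stops within $D\Lambda^2/\delta^2$ steps. Each step is one of at most $D\,2^{|\Gamma|}|\mathcal D|$ possibilities. ∎

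The next lemma lets a bounded number of observations be combined into one fixed value of the sketch. It is essential that $d$ does not depend on $\delta$.

**Lemma 4.** There is a constant $d$ such that, for every $\hat b:Y\to[0,\Lambda]^D$, some point $z$ with $\|z-\mathbb E_\nu\hat b\|\le\eta$ satisfies

$$
\Pr_{y_1,\dots,y_d\sim\nu}\big(z\in\operatorname{conv}\{\hat b(y_1),\dots,\hat b(y_d)\}\big)\ge\tfrac12 .
$$

*Proof.* Let $Z$ be the average of $d_0$ independent copies of $\hat b(y)$. Choose the constant $d_0$ so that $\Pr(\|Z-\mathbb EZ\|>\eta)<1/(D+1)$.

By the centerpoint theorem [12], there is a point $z$ such that every closed halfspace containing $z$ has probability at least $1/(D+1)$ under the law of $Z$. Coordinate halfspaces show that $\|z-\mathbb EZ\|\le\eta$.

By the $\varepsilon$-net theorem [13], there is a number $d_1=d_1(D)$ such that, with probability at least $1/2$, $d_1$ independent copies of $Z$ meet every closed halfspace of probability at least $1/(D+1)$. On this event no hyperplane strictly separates $z$ from the copies, so $z$ lies in their convex hull. Take $d=d_0d_1$. ∎

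#### 3.3.4 Removing the hidden starting state

In Lemma 1, each expert contributes from its own starting distribution $\mu_{g_i}$. If all observations had the same matrix, (2) would erase the starting distribution in finitely many steps, up to a scalar. Lemma 4 makes the matrices equal up to a sketch error. We repeat the erasure until only products of $k$ errors remain, and Lemma 2 controls those.

**Proposition 4 (Nearly unbiased statistics).** There is a family $\mathcal F$ of statistics of weight $C^L$, with $\log|\mathcal F|\le\delta^{-C}L\log n$, that depends only on $e,g_1,\dots,g_n$ and the pool. For every $M,M'\in\mathcal M$, some $\Phi\in\mathcal F$ satisfies both

$$
|\Phi(M)-V_e(M)|\le C^L/n\qquad\text{and}\qquad|\Phi(M')-V_e(M')|\le C^L/n .
$$

*Proof.* We build one statistic for each map $\hat b$ in the list of Lemma 3 that is a sketch of some pair. Fix one such pair $(M^\circ,M'^\circ)$ as its representative.

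Let $(M,M')$ be any pair with sketch $\hat b$. By (6) and Proposition 1(a),

$$
\|P_g-P_g^\circ\|\le C\delta,\qquad\|\mu_g-\mu_g^\circ\|\le C\delta\qquad\text{for } g\in\{e,g_1,\dots,g_n\}. \tag{7}
$$

The construction treats the two models symmetrically, so we verify the bound for $M$.

*Step 1: the coefficients.* Take $z$ from Lemma 4. Let $\tilde B$ and $\hat B(y)$ be the parts of $z$ and $\hat b(y)$ that correspond to $B(y)$. Define $\tilde B'$ in the same way for the second model. Then $\|\tilde B-P_e\|\le\eta+\delta\le2\eta$.

For a *block* $\omega=(y_1,\dots,y_d)$, choose convex coefficients $c_l(\omega)$ with $\sum_lc_l(\omega)\hat b(y_l)=z$ when they exist, and set them to zero otherwise. Make this choice a function of $\hat b(y_1),\dots,\hat b(y_d)$. Let $\chi(\omega)$ be the indicator of existence divided by its probability. Thus $\mathbb E_\nu\chi=1$ and $\chi\le2$.

Let $q=q_{\tilde B,\tilde B'}$ and $q_*=q_{P_e^\circ,P_e'^\circ}$. Define

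$$
t_i=\mu^\circ_{g_i}\,q(\tilde B)^{2k}\mathbf 1,\qquad t_i'=\mu'^\circ_{g_i}\,q(\tilde B')^{2k}\mathbf 1 .
$$

By (2) and Proposition 1(b), both have modulus between $C^{-k}$ and $C^k$. Define the polynomial $p_i$ by

$$
1-x\,p_i(x)=(1-x/t_i)^{2k}(1-x/t_i')^{2k}.
$$

All these objects are determined by the sketch and its representative.

*Step 2: the statistic.* Split $u\in Y^L$ into blocks $\omega_1,\dots,\omega_H$ and a remainder $v=(v_1,\dots,v_{2Sk})$. Write $q_*(x)^k=\sum_j\gamma_jx^j$. In the model $M$, set

$$
X(\omega)=\sum_lc_l(\omega)B(y_l),\qquad \vartheta(v)=\sum_j\gamma_j\,B(v_1)\cdots B(v_j)\,\theta(v_{j+1}).
$$

Now regard $X$ as a matrix of commuting variables and $\vartheta$ as a column of variables. Define a linear functional $\mathcal L_i$ on monomials with $j\le H$ by

$$
\mathcal L_i\big(X_{\alpha_1}\cdots X_{\alpha_j}\vartheta_s\big)=\mathbb E_\nu\Big[K_i(u)\,\chi(\omega_1)\cdots\chi(\omega_H)\,X(\omega_1)_{\alpha_1}\cdots X(\omega_j)_{\alpha_j}\,\vartheta(v)_s\Big]. \tag{8}
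$$

Because $K_i$ is symmetric, any assignment of distinct blocks to the factors gives the same value. So $\mathcal L_i$ is well defined. By expanding products, (8) also holds when each $X_{\alpha}$ is replaced by an affine function of $X$.

Consider the row vector of polynomials

$$
\Psi_i(X)=p_i\big(\mu_{g_i}q(X)^{2k}\mathbf 1\big)\cdot\mu_{g_i}q(X)^{2k}.
$$

Its degree is at most $4k\cdot4Sk=H$. The product $\Psi_i(X)\vartheta$ is a linear combination of terms $(\mu_{g_i}X^{j_0}\vartheta)\prod_l(\mu_{g_i}X^{j_l}\mathbf 1)$. The coefficients come from Step 1, and their moduli sum to at most $C^{k^2}$.

Substitute distinct blocks for the occurrences of $X$, and expand $X(\omega)$ and $\vartheta(v)$. The result is a combination of words whose coefficients do not depend on $M$. Lemma 1 gives a single statistic $\Phi$ of weight $C^L$ such that, in every model,

$$
\Phi(M)=\sum_i\mathcal L_i(\Psi_i\vartheta).
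$$

*Step 3: the low-degree part of $\Psi_i$ hardly depends on $i$.* Let $X$ be a complex matrix with $\|X-\tilde B\|\le\delta$. The analytic function $E(X)=q(X)(I-\Pi(X))$ vanishes at $\tilde B$ by (2). Hence $\|E(X)\|\le C\delta$. Moreover,

$$
q(X)^{2k}=q(\lambda(X))^{2k}\,\Pi(X)+E(X)^{2k}.
$$

Put $\xi=\mu_{g_i}q(X)^{2k}$ and $t=\xi\mathbf 1$. Since $\mu_{g_i}\Pi(X)$ is a multiple of $\pi(X)$,

$$
\xi-t\,\pi(X)=\mu_{g_i}E^{2k}-(\mu_{g_i}E^{2k}\mathbf 1)\,\pi(X),
$$

which has norm at most $(C\delta)^{2k}$. By (7), $|t-t_i|\le C^k\delta$. Therefore $|1-t\,p_i(t)|\le C^{k^2}\delta^{2k}$. Also $|p_i(t)|\le C^{k^2}$. It follows that

$$
\|\Psi_i(X)-\pi(X)\|=\big\|p_i(t)(\xi-t\pi)-(1-t\,p_i(t))\pi\big\|\le C^L\delta^{2k}. \tag{9}
$$

Expand in the variables $\beta=X-\tilde B$. Let $F$ be the Taylor polynomial of $\pi$ at $\tilde B$ through degree $k-1$. It does not depend on $i$, and its coefficients have total modulus at most $C^k$. Since $\pi(X)\mathbf 1=1$, we have $F(X)\mathbf 1=1$ identically.

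By (9) and Cauchy's estimates, each coefficient of $\Psi_i-F$ of degree below $k$ has modulus at most $C^L\delta^k\le C^Ln^{-4}$. There are at most $C^k$ such coefficients, and $\mathcal L_i$ is bounded by $C^L$ on each monomial. These terms contribute at most $C^Ln^{-4}$ to $|\mathcal L_i((\Psi_i-F)\vartheta)|$.

*Step 4: the high-degree part is negligible.* Consider $\mathcal L_i(\beta_{\alpha_1}\cdots\beta_{\alpha_j}\vartheta_s)$ with $k\le j\le H$. By the choice of the $c_l$,

$$
\chi(\omega)\big(X(\omega)-\tilde B\big)=\sum_{l\le d}\chi(\omega)\,c_l(\omega)\,\big(B(y_l)-\hat B(y_l)\big).
$$

Use this identity in the first $k$ blocks of (8). Each of the resulting $d^k$ terms selects one coordinate from each of these blocks. Fix all other coordinates of $u$.

The factor belonging to a selected coordinate $y$ now equals $2\Lambda f(y)$, where

$$
f=\psi(\hat b)\,(b_\alpha-\hat b_\alpha)/\Lambda
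$$

for some $\alpha$ and some $\psi:\Gamma\to[-1,1]$. We have $|f|\le1$, and by (6), $|\mathbb E_\nu f\varphi|\le\delta$ for all $\varphi\in\mathcal D$. Apart from $K_i$, the remaining factors do not involve the selected coordinates, and their product is at most $C^L$ in modulus.

Lemma 2 now bounds the average over the selected coordinates by $C^Ln^{-2}$. The coefficients of $\Psi_i$ in $\beta$ have total modulus at most $C^L$. Combining this with Step 3 and summing over $i$ gives

$$
\Big|\Phi(M)-\sum_i\mathcal L_i(F\vartheta)\Big|\le C^L/n .
$$

*Step 5: summing over the experts played.* Since $F$ does not depend on $i$, we can sum the kernels in (8). By (4), replacing $\sum_iK_i$ by $1$ costs at most $C^L/n$. After this replacement the blocks and $v$ are independent. Hence

$$
\Big|\sum_i\mathcal L_i(F\vartheta)-F(\bar X)\,q_*(P_e)^kr_e\Big|\le C^L/n,\qquad \bar X=\mathbb E_\nu[\chi(\omega)X(\omega)].
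$$

The function $q_*(X)(I-\Pi(X))$ vanishes at $P_e^\circ$, so by (7) it has norm at most $C\delta$ at $P_e$. Since $q_*(1)=1$ and $\Pi(P_e)=\mathbf 1\mu_e$,

$$
\|q_*(P_e)^kr_e-V_e(M)\mathbf 1\|\le(C\delta)^k .
$$

Finally, $F(\bar X)\mathbf 1=1$ and $\|F(\bar X)\|\le C^k$. Thus $|\Phi(M)-V_e(M)|\le C^L/n$. ∎

#### 3.3.5 The estimate

The trial chooses $M'\in\mathcal M$ to minimize $\max_{\Phi\in\mathcal F}|\Phi(M')-\hat\Phi|$ to within $1/n$. It returns $V_e(M')$. If $n$ is not large, it returns $0$ instead.

The family $\mathcal F$ is built from the same observations on which it is evaluated. This is harmless because the pool does not reveal the order of the observations, as we prove in Appendix A.

**Proposition 5 (Concentration).** Fix $e,g_1,\dots,g_n$, and let $n$ be large. With probability at least $0.99$, either $e$ is not covered, or some $\hat M\in\mathcal M$ satisfies

$$
|V_e(\hat M)-V_e|\le\frac Cn,\qquad \max_{\Phi\in\mathcal F}|\hat\Phi-\Phi(\hat M)|\le\varepsilon_n:=\frac{\exp(C(\log n)^{2/3})}{n}.
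$$

*Proof of Proposition 3(b).* If $n$ is not large, then $G(n)\ge n$ by the choice of $C_0$, and there is nothing to prove.

Otherwise, suppose that $e$ is covered and that the event of Proposition 5 holds. The choice of $M'$ gives $|\Phi(M')-\Phi(\hat M)|\le2\varepsilon_n+1/n$ for every $\Phi\in\mathcal F$. Apply Proposition 4 to the pair $(\hat M,M')$. We obtain

$$
|V_e(M')-V_e|\le2\varepsilon_n+C^L/n\le G(n)/n. \qquad\blacksquare
$$

### 3.4 Elimination Algorithm

One trial evaluates most experts with constant confidence. We now use $O(\log NT)$ trials to evaluate all of them with high confidence.

> **Algorithm 2: Expert elimination with shared advice**
>
> Set $R=\lceil5\log(2NT^2)\rceil$ and make all experts active. Until time $T$, run a phase for each $n=2,4,8,\dots$:
>
> 1. Set $w(e)=1$ for every active expert.
> 2. Repeat $R$ times: run Trial$(\rho,n)$ with $\rho\propto w$ on the active experts, and halve $w(e)$ for each covered $e$.
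> 3. Let $\hat V_e$ be the median of the estimates of $e$ in this phase, or $0$ if there are none.
> 4. Deactivate $e$ if some active $e'$ has $\hat V_{e'}>\hat V_e+2G(n)/n$.

**Theorem 1 (Regret bound).** Under (1), Algorithm 2 satisfies

$$
\mathbb E\,\mathrm{Reg}(T)\le\exp\big(C(\log T)^{2/3}\big)\sqrt{T\log N}
$$

from every initial state. If all experts but one have $\Delta_e\ge\Delta>0$, it also satisfies

$$
\mathbb E\,\mathrm{Reg}(T)\le\exp\big(C(\log(2/\Delta))^{2/3}\big)\,\frac{\log(NT)}{\Delta}.
$$

The constant $C$ depends only on $S,A,\tau,\kappa$.

*Proof.* Consider one phase. By Proposition 3(a), each trial multiplies the total weight by at most $0.55$ in conditional expectation. If some active expert is covered in fewer than $R/2$ trials, the final total weight exceeds $2^{-R/2}$. This has probability at most $N(0.55\sqrt2)^R\le N\,0.8^R$.

Proposition 3(b) holds conditionally on the earlier trials. So a given expert receives at least $R/4$ inaccurate estimates with probability at most $2^R100^{-R/4}\le0.8^R$.

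Outside these events, a strict majority of each active expert's estimates are accurate. Thus, with probability at least $1-2N\,0.8^R\ge1-T^{-2}$,

$$
|\hat V_e-V_e|\le G(n)/n\qquad\text{for all active } e .
$$

There are at most $T$ phases, so failures contribute at most $C$ to the bound in Proposition 2. Suppose that no completed phase fails. Then a best expert stays active, and every survivor of phase $n$ has $\Delta_e\le4G(n)/n$. Every expert played in phase $n$ therefore has $\Delta_e\le8G(n)/n$.

Phase $n$ lasts between $Rn^2$ and $RG(n)n^2$ steps, and makes at most $Rn$ switches. It contributes at most $CRG(n)^2n$ to Proposition 2. As $n$ doubles, the same bound holds for the total contribution of all phases up to $n$.

If the last phase begun has $n=2$, then $T\le CR$, and the regret is at most $T\le C\sqrt{RT}$. Otherwise $R(n/2)^2\le T$, and the contribution is at most $CG(2\sqrt T)^2\sqrt{RT}$. Since $R\le C\log N\log T$, the first bound follows.

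For the second bound, let $n$ be the first power of two with $4G(n)/n<\Delta$. Then $n\le\Delta^{-1}\exp(C(\log(2/\Delta))^{2/3})$. After this phase only the best expert is active, and the rest of the trajectory contributes at most $C$. ∎

### 3.5 Comments

The bound leaves room to dispense with prior knowledge of the environment.

**Corollary 1.** There is a controller that does not know $S,\tau,\kappa$ and has expected regret at most $T^{1/2+o(1)}\sqrt{\log N}$ for every fixed $S,A,\tau,\kappa$. The $o(1)$ is uniform over $N$, the experts and the environment.

*Proof.* Run Algorithm 2 with $(\sigma,\sigma,\sigma^{-2})$ in place of $(S,\tau,\kappa)$. Let the integer $\sigma=\sigma(T)$ grow so slowly that the constant in Theorem 1 is eventually at most $(\log T)^{1/6}$.

Condition (1) persists when $\tau$ increases. Splitting one state into equally likely copies raises the number of states to $\sigma$, and divides $\kappa$ by at most $\sigma$. So these parameters are valid once $\sigma\ge\max(S,\tau,1/\kappa)$. ∎

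The result also extends to infinite classes, such as threshold networks of a fixed architecture.

**Corollary 2.** Let $\mathcal E$ be a countable class of deterministic experts satisfying (1), and set $V^*=\sup_eV_e$. Suppose that, for each action $a$, the sets $\{y:e(y)=a\}$ have VC dimension at most $v$, where $v\ge1$. Then some controller has expected regret at most $\exp(C(\log T)^{2/3})\sqrt{vT}$.

*Proof.* We may assume $v\le T$. Follow any expert for $t_0=\lceil\sqrt{vT}\rceil$ steps, and keep one expert for each pattern of advice seen. By Sauer's lemma, the kept set has log-cardinality at most $Cv\log T$.

With probability at least $1-C/T$, every state is visited at least $t_0/C$ times. Apply the $\varepsilon$-net theorem [13] to the sets on which two experts disagree. With probability at least $1-C/T$, experts with the same pattern disagree with $O(s,\cdot)$-probability at most $Cv\log T/t_0$, for every $s$.

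By Proposition 1(a), their values differ by at most $Cv\log T/t_0$. Run Algorithm 2 on the kept set for the remaining steps. ∎

## 4 A Lower Bound

We now check that the worst-case bound in Theorem 1 is nearly tight, already in the model of [1]. The argument is the classical one for prediction with expert advice.

**Proposition 6.** Let $p=\lfloor\log_2N\rfloor\le T$. There is a set of at most $N$ experts against which every controller has expected regret at least $\sqrt{pT}/16$ in some environment with $S=A=2$, $\tau=1$ and $\kappa=1/2$.

*Proof.* The states are independent fair bits, and the reward is $\mathbb I\{a_t=s_t\}$. Put $\varepsilon=\frac18\sqrt{p/T}$, and draw a secret $\sigma\in\{0,1\}^p$ uniformly. An observation is a pair $(j,v)$, where $j$ is uniform on $\{1,\dots,p\}$, and the bit $v$ equals $s_t\oplus\sigma_j$ with probability $1/2+\varepsilon$.

The experts are the maps $e_{\sigma'}(j,v)=v\oplus\sigma'_j$. Each deviation from $e_\sigma$ costs $2\varepsilon$ in expectation.

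Even if past states are revealed, flipping $\sigma_j$ changes the law of the history by a relative entropy of at most $16\varepsilon^2T/p=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. The current observation is independent of $\sigma$ and of the past. So at each step the controller deviates from $e_\sigma$ with probability at least $1/4$. Its average regret is at least $\varepsilon T/2$. ∎

## 5 Conclusion

We have shown that, for fixed numbers of hidden states and actions and fixed ergodicity constants, online expert selection has regret $T^{1/2+o(1)}\sqrt{\log N}$, and that this is optimal up to the factor $T^{o(1)}$. The controller needs no resets and no random actions. It follows surviving experts for long stretches and learns about the others from their advice. Sensor failures that come and go according to an ergodic Markov chain can be included in the hidden state, provided that (1) holds for the enlarged chain.

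Three questions remain. The first is whether $T^{o(1)}$ can be replaced by a power of $\log T$. The second is the best dependence on $S$, $\tau$ and $\kappa$. The third is whether the result extends to experts with memory, or to operating conditions that change arbitrarily.

## A Proof of Proposition 5

We use one concentration inequality. Let $\xi_t\in[-1,1]$ be adapted, and let $\mathbb E_t$ denote expectation given the past. Since $\mathbb E_te^{\xi_t}\le\exp(\mathbb E_t\xi_t+\mathbb E_t\xi_t^2)$, with probability at least $1-e^{-x}$,

$$
\sum_t(\xi_t-\mathbb E_t\xi_t)\le\sum_t\mathbb E_t\xi_t^2+x. \tag{10}
$$

Sampling without replacement does not increase the expectation of a convex function of the sum [14, Theorem 4]. So (10) also holds for such samples, with population moments in place of conditional moments.

*The model $\hat M$.* For each state $s$, generate in advance an independent list of tagged observations drawn from $O(s,\cdot)$. Each visit to $s$ uses the next entry. Let $m_s$ be the number of visits to $s$ in the trial.

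Step 3 of the trial contains at least $4m_0/\kappa$ consecutive intervals of $\tau$ steps. Each ends in $s$ with conditional probability at least $\kappa$. Hence all $m_s\ge2m_0$ with probability $1-o(1)$ as $n\to\infty$.

Fix a vector $(m_s)$ with sum $m$ and all entries at least $2m_0$. Form the pool from the first $m_s$ entries of each list, and define coverage and $\mathcal F$ from this pool. These are the objects used by the trial whenever $(m_s)$ is the realized vector. There are at most $m^S$ such vectors.

Let $\hat M$ keep the true transition and reward kernels, and let its observation law $\hat O(s,\cdot)$ be uniform on the first $m_s$ entries of list $s$. Then $\hat O(s,\cdot)\le\Lambda\nu$.

By Hoeffding's inequality, the entries of $r_e$ and of $P_g$, for $g\in\{e,g_1,\dots,g_n\}$, differ between $\hat M$ and the true environment by at most $1/n$. This holds for all admissible prefix lengths at once, except with probability $Cmn\,e^{-4\ell}=o(1)$. On this event, $\hat M\in\mathcal M$ and $|V_e(\hat M)-V_e|\le C/n$.

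*Conditioning on the pool.* Condition on the sets formed by the $S$ prefixes, and suppose that $e$ is covered. This fixes $\hat M$ and $\mathcal F$, and leaves each prefix in uniformly random order.

The records use at most $m_0$ entries of each list. So each of their observations is uniform on the unused part of a prefix, which has at least $m_s/2\ge m_0$ entries. Its conditional law is therefore at most $2\hat O(s,\cdot)$, and at most $\Lambda\nu$.

Fix $\Phi\in\mathcal F$, of weight $W=C^L$, and put $\phi_i=\Phi_i/W$. Let $x=\log|\mathcal F|+C\ell\log n$. For a time $t$ in a record of $g_i$, let $h_t$ be the history of that record through $s_t$, including the hidden states. Define

$$
U_t=\mathbb E_{\hat M}[\phi_i\mid h_t],\qquad \xi_t=\mathbb E_{\hat M}[\phi_i\mid h_t,y_t,r_t,s_{t+1}],\qquad \sigma_t=\mathbb E_{\hat M}[\phi_i^2\mid h_t].
$$

Over one record, $\sum_t(\xi_t-U_t)$ telescopes to $\phi_i$ minus the initial value of $U$. We bound the sum over all records in three steps. Below, $\mathbb E_t$ refers to the actual process, given its past through $s_t$.

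*(i) Fluctuation.* The law of $y_t$ is at most $2\hat O(s_t,\cdot)$, so Jensen's inequality gives $\mathbb E_t\xi_t^2\le2\sigma_t$. By (10),

$$
\Big|\sum_t(\xi_t-\mathbb E_t\xi_t)\Big|\le2\sum_t\sigma_t+x .
$$

*(ii) Depletion of the lists.* Let $f(y)=\mathbb E_{\hat M}[\phi_i\mid h_t,y_t=y]$. Then $\mathbb E_t\xi_t-U_t$ is the mean of $f$ over the unused entries minus its mean $\hat Of$ over the whole prefix. As $i$ and $h_t$ vary, there are at most $n\ell(2Sm)^\ell$ such functions.

Apply (10) without replacement to each of them and to each $a\le m_0$. The sum of $f-\hat Of$ over the first $a$ entries has modulus at most $a\,\hat O(f^2)+x$. The sum over the remaining entries is its negative, and there are at least $m_0$ of those. Since $\hat O(f^2)\le\sigma_t$,

$$
|\mathbb E_t\xi_t-U_t|\le\sigma_t+x/m_0 .
$$

*(iii) Total variance.* Condition on the past at the start of a record of $g_i$. The mean of $\sigma_t$ is the mean of $\phi_i^2$ under the law that follows the actual process until time $t$ and $\hat M$ afterwards. By (5), this is at most $\Lambda^L\mathbb E_\nu K_i^2$.

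Apply (10) to the averages of $\sigma_t$ over single records, which lie in $[0,1]$. Using (4), we get

$$
\sum_t\sigma_t\le\ell\Big(2n\Lambda^L\sum_i\mathbb E_\nu K_i^2+x\Big)\le\ell\,(C^L+x).
$$

*Conclusion.* For a large enough constant in $x$, a union bound shows that (i)–(iii) hold for all $\Phi\in\mathcal F$ and all vectors $(m_s)$ with probability $1-o(1)$. Then

$$
\Big|\sum_t(\xi_t-U_t)\Big|\le3\sum_t\sigma_t+2x\le\ell\,(C^L+5x).
$$

When $\hat M\in\mathcal M$, each gap brings its chain within total variation $n^{-3}$ of stationarity. So the initial value of $U$ in a record is within $2Ln^{-3}$ of the mean of $\phi_i$ on independent stationary windows. Summing over the $n^2$ records gives

$$
|\hat\Phi-\Phi(\hat M)|\le\frac Wn\Big(\ell\,(C^L+5x)+\frac{2L}{n}\Big)\le\frac{\exp(C(\log n)^{2/3})}{n}. \qquad\blacksquare
$$
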